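\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\acid}{$\mathbf{A}^2\mathbf{CiD}^2$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}

\title{\acid{} Revisited: One Drift Inequality for\\ Accelerated Asynchronous Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous decentralized training lets workers compute and communicate without waiting for one another, but it slows down on poorly connected networks. Nabli, Belilovsky and Oyallon showed that a local momentum, \acid, improves the dependence on the network from $\chi_1$ to $\sqrt{\chi_1\chi_2}$, where $\chi_1$ is the inverse spectral gap and $\chi_2$ measures effective resistance. Their theorem has four cases (with or without momentum, strongly convex or not), each with its own Lyapunov analysis. We derive all four from one drift inequality, in a self-contained proof of about two pages. The baseline turns out to be an instance of the accelerated method, and the two classes of objectives satisfy the same deterministic growth bound. We recover the original rates, including the constant $16$ in the exponent. The same inequality also gives a linear speedup in the number of workers, which the original analysis did not provide.
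\end{abstract}

\section{Introduction}

In decentralized learning, each worker trains its own copy of a model and occasionally averages it with a neighbor. Gradient steps pull the copies apart, and communications bring them back together. The \acid{} algorithm \cite{acid} speeds up the second effect by inserting the continuized gossip of \cite{even} into stochastic gradient descent (SGD). The main theorem of \cite{acid} gives convergence rates for this algorithm and for its non-accelerated baseline, on both strongly convex and non-convex objectives.

However, its proof mixes the estimates on the network with those on the objective. It introduces four potentials and computes five drifts. It then balances a separate list of coefficients for each potential, the accelerated non-convex case being left to analogy.

This work removes that case analysis. We never expand the dissipation of the potential into separate error terms. We keep it as one quantity $W$, and show that $W$ bounds both the error to be estimated and the squared local gradients, up to heterogeneity. Only one coefficient then needs checking, and that check is the step-size condition.

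We contribute the following. \textbf{(1)} We observe that the baseline coincides, path by path, with \acid{} tuned for a pessimistic resistance, so it needs no proof of its own. \textbf{(2)} We reduce the rest to two short lemmas: one on the network, which uses no convexity, and one on the objective, which uses no dynamics. \textbf{(3)} We obtain explicit constants in every case and, from the same inequality, a leading noise term that decreases with the number of workers.

Sec.~\ref{sec:model} and Sec.~\ref{sec:dynamic} recall the model and the algorithm. Sec.~\ref{sec:baseline} disposes of the baseline, Sec.~\ref{sec:theory} states the theorem, and Sec.~\ref{sec:informal} explains the argument. The Appendix contains the rest of the proof.

\section{Related Work}

\paragraph{Accelerated asynchronous gossip.}
Randomized gossip was analyzed in \cite{boyd} and accelerated in continuous time by Even et al.\ \cite{even}. DADAO \cite{dadao} applies this framework to strongly convex optimization. The closest work is \cite{acid}, which contains the only earlier proof of the theorem that we know of. Our quadratic form $V$ is the Lyapunov function of \cite{even}. From \cite{acid} we keep the idea of adding it to the error of the average, and the use of the three-point identity in the convex case. What is new here is the reduction of the four analyses to one.

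\paragraph{Analyses of decentralized SGD.}
Separating the average from the disagreement is standard, and yields linear speedup for non-accelerated gossip \cite{lian,koloskova}. Later works cover general asynchronous schedules \cite{agraf}, use the whole spectrum of the mixing matrix \cite{takezawa}, or simplify the strongly convex case through contraction mappings \cite{larsson}. They concern algorithms without the momentum studied here. Weighting the disagreement in proportion to the step size is also a known device; see \cite[Thm.~1]{alghunaim} for a recent use in gradient tracking.

\paragraph{Growth conditions and step sizes.}
Bounding the second moment of a step by a constant plus a multiple of its expected progress goes back to Polyak and Tsypkin \cite{polyak}; expected smoothness \cite{gower} is a modern relative. Our proof amounts to verifying a condition of this kind. The final choice of step size follows \cite{stich,koloskova}, as it does in \cite{acid}.

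\paragraph{Notations:}
For $x,y\in(\R^d)^n$, we set $\bar x=\frac1n\sum_i x^i$ and use the \emph{normalized} inner product $\langle x,y\rangle=\frac1n\sum_i\langle x^i,y^i\rangle$. We identify $u\in\R^d$ with $(u,\dots,u)$, which preserves norms. Matrices of size $n\times n$ act on the worker index, and $e_1,\dots,e_n$ is the canonical basis of $\R^n$. The projection $\pi=I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ satisfies $\pi x=x-\bar x$.

\begin{table}[h]
\centering
\caption{Structure of the two proofs.}
\label{tab:compare}
\medskip
\begin{tabular}{l|cc}
\toprule
 & Nabli et al.\ \cite{acid} & This paper\\
\midrule
Gossip dynamics analyzed & 2 & 1\\
Potentials & 4 & 1, with two choices of error $\psi$\\
Drift computations & 5 & 2\\
Coefficient balances & 4 systems (one by analogy) & 1 inequality\\
Linear speedup in $n$ & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}

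\subsection{Model for the network}\label{sec:model}

There are $n\ge2$ workers, linked by a set $\mathcal E$ of undirected edges, each listed once. Edge $(i,j)$ is used at rate $\lambda^{ij}>0$.

\begin{definition}[Laplacian and network constants]
Let $\Lambda=\sum_{(i,j)\in\mathcal E}\lambda^{ij}(e_i-e_j)(e_i-e_j)^{\mathsf T}$, with pseudo-inverse $\Lambda^+$. We write $1/\chi_1$ for the second smallest eigenvalue of $\Lambda$, and
\[
\chi_2=\frac12\max_{(i,j)\in\mathcal E}(e_i-e_j)^{\mathsf T}\Lambda^+(e_i-e_j).
\]
\end{definition}

On a connected graph, $\Lambda^+\preceq\chi_1\pi$, and hence $\chi_2\le\chi_1$.

\subsection{Training dynamic}\label{sec:dynamic}

The workers minimize $f=\frac1n\sum_i f_i$ over $\R^d$. Worker $i$ has an unbiased estimate $\nabla F_i(\cdot,\xi)$ of $\nabla f_i$, where $\xi$ has law $\mathcal P$ on $\Xi$. It stores two vectors, which evolve by
\begin{equation}\label{eq:dynamic}
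\begin{aligned}
dx^i_t&=\eta(\tilde x^i_t-x^i_t)\,dt-\gamma\int_\Xi\nabla F_i(x^i_{t-},\xi)\,dN^i_t(\xi)-\alpha\sum_{j\sim i}(x^i_{t-}-x^j_{t-})\,dM^{ij}_t,\\
d\tilde x^i_t&=\eta(x^i_t-\tilde x^i_t)\,dt-\gamma\int_\Xi\nabla F_i(x^i_{t-},\xi)\,dN^i_t(\xi)-\tilde\alpha\sum_{j\sim i}(x^i_{t-}-x^j_{t-})\,dM^{ij}_t.
\end{aligned}
\end{equation}
Here $N^i$ counts gradient steps and $M^{ij}=M^{ji}$ counts communications. As in \cite{acid}, all vectors start at the same point: $x^i_0=\tilde x^i_0=\bar x_0$.

\subsection{The Baseline as a case of the accelerated dynamic}\label{sec:baseline}

The gradient terms cancel in the difference $y=x-\tilde x$, which satisfies $y_0=0$ and
\[
dy^i_t=-2\eta y^i_t\,dt-(\alpha-\tilde\alpha)\sum_{j\sim i}(x^i_{t-}-x^j_{t-})\,dM^{ij}_t.
\]
Summing over $i$ removes the jumps, so $x_t$ and $\tilde x_t$ always have the same average. If $\alpha=\tilde\alpha$, then $y$ itself vanishes, and the trajectory does not depend on $\eta$. It therefore suffices to study the family
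\begin{equation}\label{eq:family}
\eta=\frac1{2\chi},\qquad\alpha=\frac12,\qquad\tilde\alpha=\eta\chi_1,\qquad\text{where }\chi\ge\sqrt{\chi_1\chi_2}.
\end{equation}
The value $\chi=\sqrt{\chi_1\chi_2}$ gives \acid. The value $\chi=\chi_1$ gives $\alpha=\tilde\alpha=\frac12$, and hence the same trajectory as the baseline, which uses these weights with $\eta=0$.

\subsection{Theoretical analysis}\label{sec:theory}

For $x\in(\R^d)^n$, denote the local gradients and their mean variance by
\[
g(x)=\big(\nabla f_i(x^i)\big)_{i\le n},\qquad S(x)=\frac1n\sum_{i=1}^n\E_\xi\|\nabla F_i(x^i,\xi)-\nabla f_i(x^i)\|^2.
\]

\begin{assumption}[Poisson clocks and connectivity]\label{ass:net}
The $N^i$ and $M^{ij}$ are independent Poisson processes, with intensities $dt\otimes d\mathcal P$ and $\lambda^{ij}dt$ respectively, and $\chi_1<\infty$.
\end{assumption}

\begin{assumption}[Strongly convex setting]\label{ass:cvx}
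The $f_i$ are $L$-smooth and $\mu$-strongly convex, $S\le\sigma^2$ everywhere, and $\|g(x^*)\|^2\le\zeta^2$ at the minimizer $x^*$ of $f$. In this setting we put $M=P=0$.
\end{assumption}

\begin{assumption}[Non-convex setting]\label{ass:ncvx}
The $f_i$ are $L$-smooth and $f$ is bounded below. For some $M,P\ge0$, all $u\in\R^d$ and all $x\in(\R^d)^n$,
\[
\|g(u)-\nabla f(u)\|^2\le\zeta^2+P\|\nabla f(u)\|^2,\qquad S(x)\le\sigma^2+M\|g(x)\|^2.
\]
\end{assumption}

The following is the main theorem of \cite{acid} (Prop.~3.6 there), with explicit constants. We prove it in Appendix~\ref{app:proof}.

\begin{proposition}[Convergence guarantees]\label{prop:main}
Under Assumption~\ref{ass:net}, run \eqref{eq:dynamic} for a time $T>0$ with either choice of parameters:
\begin{itemize}
\item \textbf{Baseline:} $\eta=0$ and $\alpha=\tilde\alpha=\frac12$, with $\chi=\chi_1$;
\item \acid\textbf{:} $\eta=\frac1{2\sqrt{\chi_1\chi_2}}$, $\alpha=\frac12$ and $\tilde\alpha=\frac12\sqrt{\chi_1/\chi_2}$, with $\chi=\sqrt{\chi_1\chi_2}$.
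\end{itemize}
Set
\[
B=\sigma^2+(1+\chi)\zeta^2,\qquad\gamma_0=\frac1{16L(1+\chi)(1+M)(1+P)}.
\]
In each case below, some constant step size $\gamma\in(0,\gamma_0]$ achieves the stated bound.
\begin{itemize}
\item (\textbf{Strong convexity}) Under Assumption~\ref{ass:cvx}, with $r_0=\|\bar x_0-x^*\|^2$,
\[
\E\|\bar x_T-x^*\|^2\le r_0\,e^{-\frac{\mu T}{16L(1+\chi)}}+\frac{9B}{\mu^2T}\log\Big(e+\frac{\mu^2r_0T}{B}\Big),
\]
where the last term is $0$ if $B=0$.
\item (\textbf{Non-convexity}) Under Assumption~\ref{ass:ncvx}, given any positive $\Delta\ge f(\bar x_0)-\inf f$,
\[
\frac1T\int_0^T\E\|\nabla f(\bar x_t)\|^2dt\le64(1+M)(1+P)\frac{L(1+\chi)\Delta}{T}+16\sqrt{\frac{(1+M)L\Delta B}{T}}.
\]
\end{itemize}
On average, the run uses $nT$ gradient steps and $\frac12\mathrm{Tr}(\Lambda)T$ communications.
\end{proposition}

\begin{remark}[Relation to the printed statement]
The symbol $\xi^2$ in the non-convex bound of \cite{acid} stands for $\zeta^2$. That bound is the case $\Delta=f(\bar x_0)-\inf f$. This gap must be positive, since a noisy run started at a minimizer need not stay there. Also, the strongly convex variance bound is written in \cite{acid} at a point common to all workers, but is applied at their distinct iterates. Assumption~\ref{ass:cvx} is the version applied there, and Remark~\ref{rem:diagonal} covers the weaker, literal reading.
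\end{remark}

\subsection{Informal interpretation and comparison with the original proof}\label{sec:informal}

Let $\psi(\bar x)$ be the error of the average: a squared distance in the convex setting, and a function gap otherwise. Let $V$ measure the disagreement between workers. The average makes progress at rate $\gamma\langle\nabla\psi(\bar x),\bar g\rangle$, where $\bar g$ is the mean local gradient. Evaluating the gradients at different points costs at most $\gamma LV$ of this progress.

Gossip dissipates $V$, and we weight $V$ in the potential so that it repays twice this cost. The total dissipation is then $\gamma W$, where
\[
W=\langle\nabla\psi(\bar x),\bar g\rangle+2LV.
\]
In both settings, $\|g\|^2\le2\zeta^2+2(1+P)LW$. For $\gamma\le\gamma_0$, the terms of order $\gamma^2$ therefore consume at most half of the dissipation, up to a constant noise term. This one step replaces the four coefficient balances of \cite{acid} (Tab.~\ref{tab:compare}). Because the weight of $V$ is proportional to $\gamma$, the network also drops out of the leading noise term (Remark~\ref{rem:speedup}).

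\section{Conclusion}

We derived all the convergence guarantees of \acid{} and of its baseline from one drift inequality. Apart from preserving the average, the gossip scheme enters only through Lemma~\ref{lem:network}. Finding an analogue of that lemma for delayed communications would be a natural next step.

\newpage
\appendix
\part*{Appendix}

\section{Notations}

By Sec.~\ref{sec:baseline}, we may use the parameters \eqref{eq:family} and consider only states $z=(x,\tilde x)$ whose two components have the same average. We abbreviate $g=g(x)$ and $S=S(x)$, so that $\frac1n\sum_i\E_\xi\|\nabla F_i(x^i,\xi)\|^2=\|g\|^2+S$.

Let $Q=\Lambda^+/\chi_1$, which satisfies $0\preceq Q\preceq\pi$ and $\chi_1Q\Lambda=\pi$. Define
\[
V=\|\pi x\|^2+\langle\tilde x,Q\tilde x\rangle,\qquad W=\langle\nabla\psi(\bar x),\bar g\rangle+2LV,
\]
where $\psi(u)=\|u-x^*\|^2$ under Assumption~\ref{ass:cvx}, and $\psi(u)=\frac2L(f(u)-\inf f)$ under Assumption~\ref{ass:ncvx}. In both cases $\psi$ is nonnegative and $2$-smooth.

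\section{Technical Preliminaries}

We use two textbook facts.

\paragraph{Smoothness and convexity.}
Write $d_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. If $h$ is $L$-smooth, then $2d_h(u,v)\le L\|u-v\|^2$. If $h$ is also $\mu$-strongly convex, then $\mu\le L$ and
\begin{equation}\label{eq:textbook}
2d_h(u,v)\ge\max\Big\{\mu\|u-v\|^2,\ \tfrac1L\|\nabla h(u)-\nabla h(v)\|^2\Big\}.
\end{equation}
See \cite[Lemma~1.2.3 and Thm.~2.1.5]{nesterov}.

\paragraph{Integrating a drift inequality.}
Let $\Phi$ be a function of the state with Lipschitz gradient. Its drift $\G\Phi(z)$ is its derivative along the $dt$ terms of \eqref{eq:dynamic}, plus the sum over all clocks of $\text{rate}\times\E[\Phi(z+J)-\Phi(z)]$, where $J$ is the jump caused by that clock. Suppose that $\Phi\ge0$ and $\G\Phi\le-\rho\Phi-R+C$, for constants $\rho,C\ge0$ and a continuous function $R\ge0$. Then
\begin{equation}\label{eq:dynkin}
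\E\Big[e^{\rho T}\Phi(z_T)+\int_0^Te^{\rho t}R(z_t)\,dt\Big]\le\Phi(z_0)+C\int_0^Te^{\rho t}dt.
\end{equation}
Indeed, there are finitely many jumps on $[0,T]$, and their second moments are locally bounded in $z$. By It\^o's formula \cite[Ch.~I--II]{jacod},
\[
Y_t=e^{\rho t}\Phi(z_t)-\Phi(z_0)-\int_0^te^{\rho s}(\rho\Phi+\G\Phi)(z_s)\,ds
\]
is a local martingale. The hypotheses bound it below by a constant on $[0,T]$, so Fatou's lemma gives $\E Y_T\le0$, which implies \eqref{eq:dynkin}.

\section{Proof of the main result}\label{app:proof}

\subsection{Two upper bounds}

\begin{lemma}[Network]\label{lem:network}
$\displaystyle\G V\le-\frac V{4\chi}+8\chi\gamma^2\|g\|^2+2\gamma^2(\|g\|^2+S)$.
\end{lemma}

\begin{proof}
Counting jumps at their rates, the mean velocities of $x$ and $\tilde x$ are
\[
v=\eta(\tilde x-x)-\tfrac12\Lambda x-\gamma g,\qquad\tilde v=\eta(x-\tilde x)-\eta\chi_1\Lambda x-\gamma g.
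\]
Since $V$ is a quadratic form, $\G V=2\langle\pi x,v\rangle+2\langle Q\tilde x,\tilde v\rangle+\sum_{\text{clocks}}\text{rate}\times\E V(J)$.

In the first two terms, $\pm2\eta\langle\pi x,\tilde x\rangle$ cancel because $\chi_1Q\Lambda=\pi$. What remains is
\[
-2\eta V+2\eta\langle\pi x,Q\tilde x\rangle-2\gamma\langle\pi x+Q\tilde x,g\rangle-\langle x,\Lambda x\rangle.
\]
As $Q^2\preceq Q$, we have $\|\pi x\|^2+\|Q\tilde x\|^2\le V$. Young's inequality thus bounds the second term by $\eta V$, and the third by $\frac\eta2V+\frac{4\gamma^2}\eta\|g\|^2$. With $\eta=\frac1{2\chi}$, the total is at most $-\frac V{4\chi}+8\chi\gamma^2\|g\|^2-\langle x,\Lambda x\rangle$.

For a communication on edge $(i,j)$, the definition of $\chi_2$ and the condition $\chi^2\ge\chi_1\chi_2$ give
\[
V(J)\le\frac1n\Big(\frac12+\frac{2\tilde\alpha^2\chi_2}{\chi_1}\Big)\|x^i-x^j\|^2\le\frac1n\|x^i-x^j\|^2.
\]
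The edges therefore contribute at most $\langle x,\Lambda x\rangle$, which cancels the last term above. A gradient step at worker $i$ has $V(J)=\frac{\gamma^2}n(\pi_{ii}+Q_{ii})\|\nabla F_i(x^i,\xi)\|^2$, where $\pi_{ii}+Q_{ii}\le2$. These steps contribute at most $2\gamma^2(\|g\|^2+S)$.
\end{proof}

\begin{lemma}[Objective]\label{lem:objective}
Under Assumption~\ref{ass:cvx}, $W\ge2\mu\psi(\bar x)+LV$. Under Assumption~\ref{ass:ncvx}, $W\ge\frac1L\|\nabla f(\bar x)\|^2+LV$. In both cases, $W\ge0$ and
\begin{equation}\label{eq:growth}
\|g\|^2\le2\zeta^2+2(1+P)LW.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Strongly convex setting.} Let $D=\frac1n\sum_id_{f_i}(x^*,x^i)$, and average over $i$ the identity
\[
\langle\bar x-x^*,g^i\rangle=f_i(\bar x)-f_i(x^*)+d_{f_i}(x^*,x^i)-d_{f_i}(\bar x,x^i).
\]
We have $f(\bar x)-f(x^*)\ge\frac\mu2\psi(\bar x)$, and the last divergence averages to at most $\frac L2\|\pi x\|^2\le\frac L2V$. Hence $W\ge\mu\psi(\bar x)+2D+LV$. By \eqref{eq:textbook}, $2D\ge\mu\|x-x^*\|^2\ge\mu\psi(\bar x)$, which gives the lower bound. Also by \eqref{eq:textbook}, $\|g-g(x^*)\|^2\le2LD\le LW$. Since $\|g(x^*)\|^2\le\zeta^2$, this gives \eqref{eq:growth}.

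\emph{Non-convex setting.} By smoothness, $\|\bar g-\nabla f(\bar x)\|^2\le\|g-g(\bar x)\|^2\le L^2V$. The inequality $2\langle p,q\rangle\ge\|p\|^2-\|p-q\|^2$ then gives
\[
LW=2\langle\nabla f(\bar x),\bar g\rangle+2L^2V\ge\|\nabla f(\bar x)\|^2+L^2V.
\]
The average of $g(\bar x)$ is $\nabla f(\bar x)$, so $\|g(\bar x)\|^2\le\zeta^2+(1+P)\|\nabla f(\bar x)\|^2$ by Pythagoras' theorem. Now \eqref{eq:growth} follows from $\|g\|^2\le2\|g(\bar x)\|^2+2L^2V$.
\end{proof}

\subsection{Resolution: one drift inequality}

Fix $\gamma\in(0,\gamma_0]$ and set
\[
\Phi=\psi(\bar x)+\theta V,\qquad\theta=8\gamma L\chi\le\tfrac12.
\]
Neither the $dt$ terms nor the communications move $\bar x$, and a gradient step at worker $i$ moves it by $-\frac\gamma n\nabla F_i(x^i,\xi)$. Since $\psi$ is $2$-smooth,
\[
\G[\psi(\bar x)]\le-\gamma\langle\nabla\psi(\bar x),\bar g\rangle+\frac{\gamma^2}n(\|g\|^2+S).
\]
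Adding $\theta$ times Lemma~\ref{lem:network}, and noting that $\frac\theta{4\chi}=2\gamma L$, we get
\[
\G\Phi\le-\gamma W+\gamma^2\big(aS+b\|g\|^2\big),\qquad a=\tfrac1n+2\theta\le2,\qquad b=a+8\theta\chi\le4(1+\chi).
\]
By the variance assumption, $a\le b$, and \eqref{eq:growth},
\[
aS+b\|g\|^2\le a\sigma^2+(1+M)b\|g\|^2\le K+2(1+M)(1+P)bLW,
\]
where $K=a\sigma^2+2(1+M)b\zeta^2\le8(1+M)B$. The coefficient of $W$ is at most $\frac1{2\gamma_0}$, so
\begin{equation}\label{eq:drift}
\boxed{\ \G\Phi\le-\frac\gamma2W+\gamma^2K.\ }
\end{equation}

We now apply \eqref{eq:dynkin} with $C=\gamma^2K$. Initially $V=0$, so $\Phi(z_0)=\psi(\bar x_0)$. In the strongly convex setting, Lemma~\ref{lem:objective} and $2\mu\theta\le L$ give $W\ge2\mu\Phi$. Taking $\rho=\gamma\mu$ and $R=0$ yields
\begin{equation}\label{eq:cvx}
\E\|\bar x_T-x^*\|^2\le r_0\,e^{-\gamma\mu T}+\frac{\gamma K}\mu.
\end{equation}
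In the non-convex setting, taking $\rho=0$ and $R=\frac\gamma{2L}\|\nabla f(\bar x)\|^2$ yields
\begin{equation}\label{eq:ncvx}
\frac1T\int_0^T\E\|\nabla f(\bar x_t)\|^2dt\le\frac{4\Delta}{\gamma T}+2L\gamma K.
\end{equation}

\subsection{Choosing the step size}

If $B=0$, then $K=0$ and we take $\gamma=\gamma_0$. Assume now that $B>0$.

\paragraph{Strongly convex case.}
Let $\ell=\log(e+\mu^2r_0T/B)\ge1$ and $\gamma=\min\{\gamma_0,\ell/(\mu T)\}$. The right side of \eqref{eq:cvx} is at most
\[
r_0e^{-\gamma_0\mu T}+r_0e^{-\ell}+\frac{8B\ell}{\mu^2T}\le r_0e^{-\gamma_0\mu T}+\frac{9B\ell}{\mu^2T}.
\]

\paragraph{Non-convex case.}
Let $\gamma_1=\frac12\sqrt{\Delta/((1+M)LBT)}$ and $\gamma=\min\{\gamma_0,\gamma_1\}$. The right side of \eqref{eq:ncvx} is at most
\[
\frac{4\Delta}{\gamma_0T}+\frac{4\Delta}{\gamma_1T}+16(1+M)L\gamma_1B=\frac{4\Delta}{\gamma_0T}+16\sqrt{\frac{(1+M)L\Delta B}T}.
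\]

Finally, the gradient clocks have total rate $n$, and the communication clocks have total rate $\sum_{(i,j)\in\mathcal E}\lambda^{ij}=\frac12\mathrm{Tr}(\Lambda)$. This proves Proposition~\ref{prop:main}.\hfill$\square$

\section{Two consequences of the fixed-step bounds}

\begin{remark}[Linear speedup]\label{rem:speedup}
Fix the objectives and the network, and suppose $B>0$. Then $K=K_0+\mathcal O(\gamma)$, where $K_0=\frac1n\big(\sigma^2+2(1+M)\zeta^2\big)$. Take $\gamma=\frac{2\log T}{\mu T}$ in \eqref{eq:cvx} and $\gamma=\sqrt{2\Delta/(LK_0T)}$ in \eqref{eq:ncvx}; both are admissible for large $T$. As $T\to\infty$, the two bounds become
\[
(2+o(1))\frac{K_0\log T}{\mu^2T}\qquad\text{and}\qquad(4+o(1))\sqrt{\frac{2L\Delta K_0}T}.
\]
These leading terms do not involve $\chi$. They scale as $\log T/(nT)$ and $1/\sqrt{nT}$ respectively.
\end{remark}

\begin{remark}[Variance bounded only at common points]\label{rem:diagonal}
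Weaken Assumption~\ref{ass:cvx} by requiring $S(u)\le\sigma^2$ only for $u\in\R^d$. Each worker's variance is then at most $n\sigma^2$ at every point, so $S\le n\sigma^2$ everywhere. Nothing changes if $\sigma=0$. Otherwise, \eqref{eq:cvx} holds with the term $a\sigma^2$ of $K$ replaced by $na\sigma^2=(1+16n\gamma L\chi)\sigma^2$. The step size $\min\{\gamma_0,\ell/(\mu T)\}$ tends to $0$ as $T\to\infty$, so this term is eventually at most $2\sigma^2$, and $K\le8B$ again. The strongly convex bound of Proposition~\ref{prop:main} thus holds unchanged for all large $T$, which is the sense given to the $\mathcal O$-notation in \cite{acid}.
\end{remark}

\end{document}
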